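# An Order Barrier for One-Step Penalty Rules in Optimal Stopping, with Applications to American Puts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Sun, Xu and Zhou approximate optimal stopping by a penalized, entropy-regularized control problem. Their penalty error is $O(1/K)$, and their algorithms require $K\le 1/h$, where $h$ is the time step. We determine how much can be gained by changing $K$, the temperature or the regularizer, when conditional expectations are exact. Consider a Black–Scholes put with interest rate $\rho>\sigma^2/2$ and maturity at least $(2/\rho)\log(1/h)$. For large $K$ in the stable range $Kh\le2$, the smallest out-of-the-money error of any one-step penalty rule is of exact order

$$\frac1K-\frac h2+h^{3/2}.$$

The best order is thus reached at $K=2/h$, twice the largest factor with a probabilistic meaning. This choice replaces the positive part in the Bermudan recursion by an absolute value. After a modified first step, the resulting scheme has error $O(h^{3/2}\log^2h)$ in the continuation region of a Black–Scholes put of any fixed maturity. For elliptic diffusions in any dimension, the error there is $O(h^{3/2})$ if the free boundary is smooth and nondegenerate up to the terminal time, and this exponent is sharp.

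**Keywords:** Optimal stopping, penalty method, entropy regularization, order barrier, American put, Wiener–Hopf factorization.

## 1 Introduction

A continuous-time stopping problem is usually solved by a backward recursion on a time grid. At each date the payoff $g$ is compared with the continuation value $PV$, which is the discounted expectation of the value one step later. Such recursions suit reinforcement learning, because $PV$ can be estimated from observed transitions without knowing the model. Their accuracy limits that of any learning method built on them.

Dai et al. (2024) obtain a recursion of this kind by penalization. The agent stops with intensity $K\pi$, where $\pi\in[0,1]$, and earns an entropy reward at temperature $\lambda$. The penalty lowers the value by at most $C/K$, and the entropy raises it by at most $\lambda T\log2$. On a grid of step $h$, the authors impose $Kh\le1$ so that the survival weight $1-Kh\pi$ stays nonnegative. Their experiments improve as $K$ grows toward this cap, until sampling error takes over.

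This raises two questions. The two biases have opposite signs, so can a well-chosen regularizer make them cancel? And is anything gained beyond the cap? The recursion still makes sense there, and it is stable up to $Kh=2$.

We answer both questions for all recursions $V=PV+\beta(PV-g)$ in which $\beta$ is nonnegative, nonincreasing and $Kh$-Lipschitz. On a long-dated or perpetual put with $\rho>\sigma^2/2$, the best error in this class has order $1/K-h/2+h^{3/2}$ (Theorem 3.1). Hence no regularizer beats first order under the cap, and no stable rule beats order $3/2$. The best order is attained at $K=2/h$ and $\lambda=0$, where the recursion reads

$$V=g+|PV-g|. \tag{1.1}$$

We call this the *reflection scheme*. It has the same cost as the Bermudan recursion $V=g+(PV-g)^+$.

The gain is not limited to this example. With a modified first step, (1.1) has order $3/2$ in the continuation region in any dimension, provided the free boundary is smooth and nondegenerate up to the terminal time (Theorem 4.2). The put with finite maturity violates this condition, but we show that at most a factor $\log^2h$ is lost (Theorem 4.3). Our lower bound over all rules needs a maturity of at least $(2/\rho)\log(1/h)$. At a fixed horizon, we prove sharpness only for the reflection scheme (Corollary 4.4).

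The closest rigorous results are of first order. Dupuis and Wang (2005) show that the Bermudan error has exact order $h$ for one-dimensional perpetual problems. Lamberton (2018) proves first order, up to logarithms, for the binomial approximation of the put. Howison (2007) derives the first-order Bermudan correction by formal matched asymptotics. Our use of a Wiener–Hopf boundary layer follows his work and that of Chernoff (1965). Penalty and entropy errors in continuous time are studied by Howison et al. (2013), Dong (2024), Chee et al. (2026) and Wang and Zhou (2026). Orders above one have been observed numerically for finite difference methods (Forsyth and Vetzal, 2002; Bokanowski and Debrabant, 2018). We know of no earlier proof of an order above one for a backward recursion on the finite-maturity put, and of no earlier lower bound covering all regularizers.

The idea of reflecting instead of projecting is old. Scheme (1.1) is the Peaceman–Rachford splitting of Lions and Mercier (1979) with the linear step replaced by the exact semigroup. That splitting is tested on American options by in 't Hout and Valkov (2016). The scheme can also be read as a trapezoidal rule for the early exercise premium; compare Kallast and Kivinukk (2003). Symmetrization similarly improves the Euler scheme for reflected diffusions (Bossy et al., 2004). Our contribution is the order of (1.1) and its optimality.

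Section 2 defines penalty rules. Section 3 states the lower bound, Section 4 studies the reflection scheme, and Section 5 concludes. The proofs are in the appendices.

## 2 Optimal stopping on a time grid

Let $X$ solve $\mathrm dX_t=b(t,X_t)\,\mathrm dt+\Sigma(t,X_t)\,\mathrm dW_t$ in $\mathbb R^n$, with generator $\mathcal L$. Fix a discount rate $\rho\ge0$ and bounded continuous payoffs $g$ and $H\ge g(T,\cdot)$. The value function is

$$v(t,x)=\sup_{\zeta}\mathbb E_{t,x}\Big[e^{-\rho(\zeta-t)}\big(g(\zeta,X_\zeta)1_{\zeta<T}+H(X_T)1_{\zeta=T}\big)\Big],$$

where $\zeta$ ranges over stopping times in $[t,T]$. We write

$$\mathcal G=\partial_t+\mathcal L,\qquad \mathcal A=\mathcal G-\rho,\qquad \nabla_\Sigma=\Sigma^\top\nabla,\qquad y^-=\max(-y,0).$$

On the grid of step $h=T/L$, set

$$P\varphi(t,x)=e^{-\rho h}\,\mathbb E_{t,x}\,\varphi(t+h,X_{t+h}).$$

This expectation is exact. We do not consider errors from sampling, simulation or function approximation.

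### 2.1 Penalty rules

A *rule with factor $K$* is a nonincreasing, $Kh$-Lipschitz function $\beta:\mathbb R\to[0,\infty)$. It may depend on $h$ and on the model, but not on $(t,x)$. It defines the recursion

$$V=\mathcal TV:=PV+\beta(PV-g),\qquad V(T,\cdot)=H. \tag{2.1}$$

The *linear rule* $\beta(y)=Kh\,y^-$ is the explicit penalty method, and it gives the Bermudan recursion when $Kh=1$. With $\mathscr H(\pi)=\pi\log\pi+(1-\pi)\log(1-\pi)$, entropy regularization gives

$$\beta(y)=h\max_{\pi\in[0,1]}\{-K\pi y-\lambda\mathscr H(\pi)\}=\lambda h\log\big(1+e^{-Ky/\lambda}\big).$$

This is also a rule with factor $K$. The same is true for any bounded regularizer that vanishes at $\pi=0$.

**Remark 2.1.** The algorithms of Dai et al. (2024) compute the policy from $V$ instead of $PV$. With $Kh\le1$ and $u=V-g$, their fixed point satisfies

$$V=(1-Kh\pi)PV+h\big(Kg\pi-\lambda\mathscr H(\pi)\big),\qquad \pi=\frac1{1+e^{Ku/\lambda}}.$$

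Rearranging gives

$$V-PV=S(u):=\frac{\lambda h\log(1+e^{-Ku/\lambda})}{1-Kh\pi}.$$

The function $S$ is positive and decreasing, and $PV-g=u-S(u)$. Hence $V-PV$ is a nonincreasing, 1-Lipschitz function of $PV-g$. This recursion is therefore given by a rule with factor $1/h$.

If $Kh\le2$, then $y\mapsto y+\beta(y)$ is 1-Lipschitz, so

$$|\mathcal T\varphi-\mathcal T\varphi'|\le P|\varphi-\varphi'|. \tag{2.2}$$

We call such rules *stable*. If $Kh>2$, the linear rule multiplies perturbations by $1-Kh<-1$ at each step where $PV<g$.

### 2.2 The American put

Consider a Black–Scholes put with strike 1, volatility $\sigma>0$, interest rate $\rho>0$ and no dividends. Write the stock price as $e^{\sigma X}$, so that

$$\mathrm dX_t=\theta\,\mathrm dt+\mathrm dW_t,\qquad \theta=\frac\rho\sigma-\frac\sigma2,\qquad g(x)=H(x)=(1-e^{\sigma x})^+.$$

At time to maturity $\tau>0$, the stopping region is $\{x\le x_*(\tau)\}$. As $\tau\to\infty$, the boundary $x_*(\tau)$ decreases to the boundary $x_\infty$ of the perpetual put, whose value we denote by $v_\infty$. When $T=\infty$, a stable rule has a unique bounded fixed point by (2.2), and $V$ denotes that fixed point.

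## 3 A lower bound for all stable rules

**Theorem 3.1 (Order barrier).** *Consider the put with $\rho>\sigma^2/2$. There are $c,C,K_0>0$, depending only on $\rho$ and $\sigma$, with the following property. Let $K\ge K_0$ and $0<h\le2/K$. Let $T=\infty$ or $T=Lh\ge(2/\rho)\log(1/h)$. Then every rule with factor $K$ satisfies*

$$\sup_{x\ge1}|V(0,x)-v(0,x)|\ \ge\ c\Big(\frac1K-\frac h2+h^{3/2}\Big).$$

*For the linear rule, the reverse inequality holds with $C$ in place of $c$. Both statements remain true if $V(T-h,\cdot)$ is replaced by any Borel function with values in $[0,2]$.*

When $Kh\le1$, the right side is at least $c/(2K)$. Thus no temperature or regularizer improves the order $1/K$ in (2.1). By Remark 2.1, the fixed point of the algorithms of Dai et al. (2024) has error at least $ch/2$ on this problem for small $h$, whatever $\lambda$ and $K\le1/h$ are chosen. Among stable rules, an error of order $h^{3/2}$ requires $Kh=2-O(\sqrt h)$.

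The proof uses translation invariance to bound the price by a quadratic functional of the exercise premium. Let $A=\rho-\mathcal L$. The functional involves $A^{-1}$ in continuous time, while on the grid it involves

$$h\sum_{k\ge1}e^{-khA}+\frac1K=\frac h2\coth\frac{hA}2+\Big(\frac1K-\frac h2\Big). \tag{3.1}$$

The last bracket is the first-order error. The remaining operator is larger than $A^{-1}$, and this excess costs $h^{3/2}$ because the premium jumps at the free boundary.

## 4 The reflection scheme

From now on, $V$ is defined by

$$V=PH+\tfrac32(PH-g)^-\ \text{ at }t=T-h,\qquad V=g+|PV-g|\ \text{ at earlier dates}. \tag{4.1}$$

To explain the first step, let $f=-\mathcal Ag$. Deep in the stopping region, $u=V-g$ evolves approximately by $u\mapsto|u-hf|$. The factor $3/2$ starts this map at its fixed point $hf/2$ and so prevents oscillation.

### 4.1 The boundary layer

At distance $O(\sqrt h)$ from the free boundary, the rescaled state behaves like a Brownian motion $B$ with a small drift $\varepsilon$. Put

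$$Q_\varepsilon\varphi(z)=\mathbb E\,\varphi(z+\varepsilon+B_1),\qquad u_\varepsilon(z)=\frac{e^{-2\varepsilon z}-1+2\varepsilon z}{2\varepsilon^2}\,1_{z>0},$$

with $u_0(z)=z^21_{z>0}$. The function $u_\varepsilon$ solves $\frac12u''+\varepsilon u'=1_{z>0}$ and is the local model for $v-g$. The next lemma gives its discrete counterpart.

**Lemma 4.1 (Layer profile).** *There are $\varepsilon_0,C>0$, a smooth function $\ell$ on $[-\varepsilon_0,\varepsilon_0]$ with $\ell(0)=0$, and continuous functions $y_\varepsilon$, $|\varepsilon|\le\varepsilon_0$, such that $y_\varepsilon>0$ on $[C,\infty)$ and*

$$Q_\varepsilon|y_\varepsilon|=y_\varepsilon+1,\qquad |y_\varepsilon(z)|=u_\varepsilon(z)+\tfrac121_{z\le0}+\ell(\varepsilon)1_{z>0}+\Omega_\varepsilon(z).$$

*The remainder satisfies*

$$|\Omega_\varepsilon(z)|\le Ce^{-|z|/2},\qquad |\Omega_\varepsilon(z)-\Omega_{\varepsilon'}(z)|\le C|\varepsilon-\varepsilon'|e^{-|z|/2}.$$

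The layer passes an error $hf\ell(\varepsilon)$ to the continuation region, where $\varepsilon=O(\sqrt h)$. The extra half order therefore comes from the identity $\ell(0)=0$.

### 4.2 Smooth free boundaries

Call a function *regular* on a set if it is smooth there and each of its derivatives of positive order is bounded.

**Assumption S.** The coefficients $b,\Sigma$ are bounded and regular, and $\Sigma\Sigma^\top$ is uniformly positive definite. There are $r_0>0$ and a regular function $d$ on $[0,T]\times\mathbb R^n$ such that:

1. $\{v=g\}=\{d\le0\}$, and $|\nabla_\Sigma d|=1$ on $\{|d|<r_0\}$;
2. $v$ is $C^1$ and regular on $\{d>0\}$, and $g$ is regular on $\{d<r_0\}$;
3. $f=-\mathcal Ag$ has a positive lower bound on $\{|d|<r_0\}$.

Near the free boundary, $d$ is the signed distance to it in the metric of the diffusion.

**Theorem 4.2 (Order $3/2$ in any dimension).** *Under Assumption S, there is $C$ such that, for all small $h=T/L$ and all $x$, the scheme (4.1) satisfies*

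$$\big|V-v-\tfrac12hf1_{d\le0}\big|(0,x)\le Ch^{3/2}+Ch\,e^{-|d(0,x)|/(2\sqrt h)}.$$

*In particular, $V(0,x)=v(0,x)+O(h^{3/2})$ whenever $v(0,x)>g(0,x)$.*

### 4.3 American puts with finite maturity

Assumption S requires smoothness up to time $T$, which fails for the put. We treat the put directly, with no regularity assumption.

**Theorem 4.3 (Finite maturity).** *Consider the put with any $\rho,\sigma>0$, and fix $T_0>0$. There are $C,h_0>0$ such that, for $h\le h_0$, $T=Lh\ge T_0$ and all $x$, the scheme (4.1) satisfies*

$$\big|V(0,x)-v(0,x)-\tfrac12\rho h1_{x\le x_*(T)}\big|\le Ch^{3/2}\big(1+e^{-\rho T}\log^2h\big)+Ch\,e^{-|x-x_*(T)|/(2\sqrt h)}.$$

For the maturities in Theorem 3.1 the logarithmic term is negligible, so the upper and lower bounds match. The exponent in Theorem 4.2 is also sharp at a fixed horizon.

**Corollary 4.4.** *Take the put with $\rho>\sigma^2/2$ and replace its terminal payoff by $H=v_\infty$. This problem satisfies Assumption S. For each sufficiently large fixed $T$, there is $c>0$ such that the scheme (4.1) satisfies $\sup_{x\ge1}|V(0,x)-v(0,x)|\ge ch^{3/2}$ for all small $h=T/L$.*

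## 5 Conclusions

For one-step penalty rules, the requirement that survival weights be nonnegative limits the worst-case order to one. Dropping it gains exactly half an order, and the choice of regularizer does not change either limit. At $K=2/h$ the weights are $\pm1$, so the reflection scheme approximates the value without being the value of a stopping policy.

Three questions remain open. We do not know whether the factor $\log^2h$ in Theorem 4.3 is necessary, or whether the barrier for all rules holds at a fixed maturity. We also do not know the best order for multistep, extrapolated or state-dependent rules, which Theorem 3.1 does not cover.

## Appendix A. Proofs of statements

The constants $c,C>0$ may change from line to line. We write $\phi_t$ for the $N(0,t)$ density.

### A.1 Proof of Theorem 3.1

Set

$$q=e^{-\rho h},\qquad \alpha=\frac1K-\frac h2,\qquad \gamma=\frac{2\rho}\sigma,\qquad \omega=\frac{\gamma+\sigma}2.$$

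Then $2\theta=\gamma-\sigma>0$ and $\omega^2=\theta^2+2\rho$. Taking $K_0$ large makes $h$ and $\alpha\ge0$ small. The perpetual put satisfies

$$e^{\sigma x_\infty}=\frac\gamma{\gamma+\sigma},\qquad v_\infty=A^{-1}\mu_*,\qquad \mu_*=\rho1_{(-\infty,x_\infty]}.$$

In Steps 1–4 we take $T=\infty$. Let $e_\infty=\sup_{x\ge1}|V-v_\infty|$.

**Step 1: reduction to rules that vanish on $[0,\infty)$.** Let $s\ge0$ be the unique solution of $s=qs+\beta(qs)$. Since $y+\beta(y)$ is 1-Lipschitz, we have $|V-s|\le P|V-s|+2g$. Hence

$$|V-s|\le2\sum_{k\ge0}P^kg\longrightarrow0\quad\text{as }x\to\infty,$$

and therefore $s\le e_\infty$.

The function $V-s$ is the fixed point for $\beta_1(y)=\beta(y+qs)-(1-q)s$. The positive part $\beta_1^+$ is a rule with factor $K$. It vanishes on $[0,\infty)$ and differs from $\beta_1$ by at most $(1-q)s$. By (2.2), its fixed point $V^0$ satisfies $|V-V^0|\le2s$, so the error of $V^0$ is at most $3e_\infty$. Moreover, $V^0\ge0$ and $V^0\le\max(PV^0,2g-PV^0)$, which gives $V^0\le2$. Thus

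$$0\le V\le2+2e_\infty. \tag{A.1}$$

In Steps 2–4 we may therefore assume that $\beta=0$ on $[0,\infty)$.

**Step 2: a translation identity.** Let $g_0(x)=1-e^{\sigma x}$, $y=PV-g_0$ and $\nu=V-PV$. Since $V\ge0$, we have $\nu=\beta(y)$ everywhere and $\nu=0$ on $[0,\infty)$. The function $\nu$ is bounded and Lipschitz. Also $PV=G\nu$, where $G=\sum_{k\ge1}P^k$.

Use the inner product $\langle\varphi,\psi\rangle=\int\varphi\psi\,e^{2\theta x}\mathrm dx$. Both $\nu$ and $\nu'$ have finite norm because $\theta>0$. Map each $\varphi$ to the Fourier transform of $e^{\theta x}\varphi$. Then $A$, $P$ and $\partial_x$ become multiplication by

$$A(\xi)=\tfrac12(\xi^2+\omega^2),\qquad e^{-hA(\xi)},\qquad i\xi-\theta.$$

It follows that $\langle\nu,(G\nu)'\rangle=-\theta\langle\nu,G\nu\rangle$.

Put $\Psi(y)=\int_y^\infty\beta$. Integration by parts gives $\langle\nu,y'\rangle=2\theta\langle1,\Psi(y)\rangle$. Since $y'=(G\nu)'+\sigma e^{\sigma x}$, we obtain the Pohozaev-type identity

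$$\frac\sigma{2\theta}\int e^{\gamma x}\nu\,\mathrm dx=\tfrac12\langle\nu,G\nu\rangle+\langle1,\Psi(y)\rangle.$$

For $y\le y_1\le0$ we have $\beta(y_1)\le\min(\beta(y),Kh|y_1|)$. Integrating in $y_1$ gives

$$\Psi(y)\le-\nu y-\frac{\nu^2}{2Kh},$$

with equality for the linear rule. Set $\mu=\nu/h$ and $I(\mu)=\int e^{\gamma x}\mu\,\mathrm dx$. Then

$$\frac\sigma{2\theta}I(\mu)\le\langle g_0,\mu\rangle-\tfrac12\langle\mu,(hG+K^{-1})\mu\rangle .$$

Direct integration gives $\frac\sigma{2\theta}I(\mu_*)=\frac12\langle g_0,\mu_*\rangle=\frac12\langle v_\infty,\mu_*\rangle$. With $D=hG+K^{-1}-A^{-1}$, subtraction yields

$$\frac\sigma{2\theta}\big(I(\mu_*)-I(\mu)\big)\ge J(\mu), \tag{A.2}$$

where

$$J(\mu)=\langle v_\infty-g_0,\mu\rangle+\tfrac12\langle\mu-\mu_*,A^{-1}(\mu-\mu_*)\rangle+\tfrac12\langle\mu,D\mu\rangle.$$

Equality holds in (A.2) for the linear rule.

**Step 3: the size of $J$.** The function $\frac12\coth(t/2)-1/t$ is comparable to $\min(1,t)$ on $(0,\infty)$. By (3.1), the symbol $D(\xi)$ is therefore comparable to $\alpha+h\min(1,hA(\xi))$. The squared modulus of the transform of $\mu_*$ is a constant multiple of $(\theta^2+\xi^2)^{-1}$.

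The first term of $J(\mu)$ is nonnegative. Minimizing the other two at each frequency gives

$$J(\mu)\ge c\int\frac{D(\xi)}{1+A(\xi)D(\xi)}\,\frac{\mathrm d\xi}{\theta^2+\xi^2}.$$

The range $|\xi|\le1$ contributes at least $c\alpha$. On $h^{-1/2}\le|\xi|\le2h^{-1/2}$, each of the two factors is at least $ch$, so this range contributes at least $ch^{3/2}$. Hence $J(\mu)\ge c(\alpha+h^{3/2})$.

For the linear rule, the gradient of the convex functional $J$ at $\mu$ is $(hG+K^{-1})\mu-g_0=y^+$. Since $y^+\mu=0$ and $\mu_*\ge0$,

$$J(\mu)\le J(\mu_*)=\tfrac12\langle\mu_*,D\mu_*\rangle\le C(\alpha+h^{3/2}).$$

**Step 4: the price.** The discounted transition density from $x$ to $x'$ over time $t$ is $e^{-\gamma(x-x')}\phi_t(x-x'-\omega t)$. For $a>0$ and $\operatorname{Re}p\ge0$,

$$\int_0^\infty e^{-pt}\phi_t(a-\omega t)\,\mathrm dt=\frac{\exp\big(-a(\sqrt{\omega^2+2p}-\omega)\big)}{\sqrt{\omega^2+2p}}.$$

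Apply Poisson summation, with $p=2\pi ij/h$ and $j\in\mathbb Z$. The square root has real part at least $\sqrt{2\pi|j|/h}$. Therefore

$$h\sum_{k\ge1}\phi_{kh}(a-\omega kh)=\omega^{-1}+O(h^2)\quad\text{uniformly in }a\ge1.$$

Both $\mu$ and $\mu_*$ vanish on $[0,\infty)$, and $0\le I(\mu)\le I(\mu_*)$. For $x\ge1$ we conclude that

$$v_\infty(x)-V(x)=\omega^{-1}e^{-\gamma x}\big(I(\mu_*)-I(\mu)+O(h^2)\big).$$

Together with (A.2) and Step 3, this proves both bounds for $T=\infty$.

**Step 5: finite maturity.** Here $e^{-\rho T}\le h^2$, so $|v(0,\cdot)-v_\infty|\le h^2$. By (2.2) and (A.1), the finite-maturity recursion at time 0 differs from the fixed point by at most $Ch^2(1+e_\infty)$. This also holds after the stated change of the first step. For large $K_0$, these differences are at most $e_\infty/2$ in total, because $e_\infty\ge ch^{3/2}$. ∎

### A.2 Proof of Lemma 4.1

**Step 1: factorization.** Let $\varepsilon$ be small and, for now, complex. Put

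$$p=s+\varepsilon,\qquad \Lambda=\frac{s^2}2+\varepsilon s=\frac{p^2-\varepsilon^2}2,\qquad N_\varepsilon(p)=\frac\Lambda2\coth\frac\Lambda2.$$

The zeros and poles of $N_\varepsilon$ satisfy $p^2=\varepsilon^2+2\pi ik$ with $k\ne0$. Since $\sqrt\pi>3/2$, none lies in the strip $|\operatorname{Re}p|\le3/2$.

In this strip, $4N_\varepsilon(p)/(4-p^2)$ is even and equals $1+O(|p|^{-2})$ at infinity. It is positive on the imaginary axis when $\varepsilon$ is real. It therefore has an analytic logarithm of size $O((1+|p|)^{-2})$. Fourier inversion and a contour shift give

$$\log\frac{4N_\varepsilon(p)}{4-p^2}=\int_{\mathbb R}e^{-pz}a_\varepsilon(z)\,\mathrm dz,\qquad |a_\varepsilon(z)|\le Ce^{-3|z|/2}.$$

Here $a_\varepsilon$ is even and continuous in $z$, analytic in $\varepsilon$, and real for real $\varepsilon$. For $\operatorname{Re}p>-3/2$, define

$$F(p)=\frac{p+2}2\exp\int_0^\infty e^{-pz}a_\varepsilon(z)\,\mathrm dz.$$

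Then $F(p)F(-p)=N_\varepsilon(p)$, and in particular $F(\varepsilon)F(-\varepsilon)=1$. Moreover,

$$\frac{F'(p)}{F(p)}=-\int_0^\infty e^{-pz}j_\varepsilon(z)\,\mathrm dz,\qquad j_\varepsilon(z)=za_\varepsilon(z)-e^{-2z}.$$

For $\varepsilon=0$ and $p=i\xi$, the logarithm above equals

$$2\sum_{k\text{ odd}}\frac{e^{-k\xi^2/2}}k+\log\frac{\xi^2}{4+\xi^2},$$

where $k$ runs over $1,3,5,\dots$. Inverting term by term gives

$$1+j_0(z)=2\sum_{k\text{ odd}}\frac zk\,\phi_k(z),\qquad z>0.$$

The right side is at most $4z/\sqrt{2\pi}<1.6z$. It is also a Riemann sum of mesh 2 for the first passage density $t\mapsto z\phi_t(z)/t$. That density is unimodal, has integral 1, and has maximum below $0.465/z^2$. The sum is therefore at most $1+0.93/z^2$. Using the first bound for $z\le1$ and the second for $z\ge1$, we get

$$-1\le j_0\le0.93. \tag{A.3}$$

**Step 2: two positive functions.** Let $\varepsilon$ be real. Define $w$ and $m$ on $[0,\infty)$ by their Laplace transforms

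$$\hat w(s)=\frac{F(s+\varepsilon)}{F(\varepsilon)\,s\Lambda},\qquad \hat m(s)=\frac1{F(\varepsilon)\,sF(s-\varepsilon)}.$$

Expand the exponential in $F$ in convolution powers of $a_\varepsilon1_{[0,\infty)}$. This shows that the exponential and its reciprocal each equal 1 plus the transform of a function bounded by $Ce^{-z}$. Hence $w$ and $m$ exist and are continuous, with $w(z)\sim z/F(\varepsilon)$ and $m(z)\sim2z/F(\varepsilon)$ as $z\downarrow0$.

Logarithmic differentiation of the transforms gives the convolution equations

$$zw=\big(2+e^{-2\varepsilon z}+e^{-\varepsilon z}j_\varepsilon\big)*w,\qquad zm=\big(1-e^{\varepsilon z}j_\varepsilon\big)*m.$$

We have $|e^{\pm\varepsilon z}j_\varepsilon-j_0|\le C|\varepsilon|$ uniformly in $z\ge0$. By (A.3), both kernels are positive for small $\varepsilon$. Neither $w$ nor $m$ can then have a first positive zero, so both are positive on $(0,\infty)$.

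**Step 3: the equation.** Extend $w$ and $m$ by zero, and put $Y(z)=w(z)-\frac12m(-z)$. Then $Y$ has the sign of $z$, and $|Y(z)|=w(z)+\frac12m(-z)$. Write $\int_\pm$ for $\frac1{2\pi i}$ times the integral along $\operatorname{Re}s=\pm\frac12$. Both transforms are $O(|s|^{-2})$, so

$$w(z)=\int_+e^{sz}\hat w(s)\,\mathrm ds,\qquad m(-z)=\int_-e^{sz}\hat m(-s)\,\mathrm ds.$$

The factorization gives $\hat m(-s)=-2\tanh(\Lambda/2)\hat w(s)$. Since $Q_\varepsilon e^{sz}=e^\Lambda e^{sz}$,

$$Q_\varepsilon|Y|-Y=\Big(\int_+-\int_-\Big)e^{sz}(e^\Lambda-1)\hat w(s)\,\mathrm ds=1.$$

The last equality holds because the only pole between the lines is $s=0$, with residue 1.

**Step 4: asymptotics.** Let $R(s)=(1+\tanh(\Lambda/2))\hat w(s)$, which has Gaussian decay on both lines. Between the lines, $\hat m(-s)$ has only the pole $s=0$, with residue $-1$. Hence

$$Y(z)=-\tfrac12+\int_+e^{sz}R\,\mathrm ds=\frac1{2\pi i}\oint_{|s|=1/2}e^{sz}\hat w\,\mathrm ds+\int_-e^{sz}R\,\mathrm ds. \tag{A.4}$$

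Put $\Theta=\log F$ and $\delta=(\Theta(\varepsilon)-\Theta(-\varepsilon))/(2\varepsilon)$, which is analytic in $\varepsilon$. Define

$$y_\varepsilon(z)=Y(z-\delta),\qquad E(s)=e^{-s\delta}\frac{F(s+\varepsilon)}{F(\varepsilon)}.$$

Then $E(0)=E(-2\varepsilon)=1$, and $E'(0)=0$ when $\varepsilon=0$. Thus $(E-1)/\Lambda$ is analytic in $|s|\le1/2$. Let $\ell(\varepsilon)$ be its value at $s=0$. By Cauchy's formula, $\ell$ is analytic.

For $z>0$, the circle integral in (A.4), evaluated at $z-\delta$, is

$$\frac1{2\pi i}\oint\frac{e^{sz}E(s)}{s\Lambda}\,\mathrm ds=u_\varepsilon(z)+\ell(\varepsilon).$$

Thus $y_\varepsilon+\frac12=O(e^{z/2})$ for $z\le0$, and $y_\varepsilon-u_\varepsilon-\ell=O(e^{-z/2})$ for $z>0$. The same bounds hold for the $\varepsilon$-derivatives, by differentiation under the integrals. Since $y_\varepsilon$ has the sign of $z-\delta$, this gives the bounds on $\Omega_\varepsilon$ for large $|z|$. For bounded $z$, they follow because the absolute value is Lipschitz.

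Finally, at $\varepsilon=0$ we have $\ell(0)=E''(0)=\Theta''(0)=\frac12(\log N_0)''(0)$. This is zero because $N_0(p)=1+O(p^4)$. ∎

### A.3 The error in one step

Theorems 4.2 and 4.3 rest on the same local estimate. Let $M\ge1$ and $0<r\le1$. Call the step $[t,t+h]$ *$(M,r)$-regular* if there are smooth functions $d,f,\kappa,\chi$ on $[t,t+h]\times\mathbb R^n$ with the following properties.

* **(R1)** $\{v=g\}=\{d\le0\}$, and
$$(v-Pv)(t,x)=\mathbb E_{t,x}\int_0^he^{-\rho s}(f1_{d\le0})(t+s,X_{t+s})\,\mathrm ds.$$
* **(R2)** $|f|+|\nabla_\Sigma f|+|\mathcal Af|+|\mathcal A^2f|\le M$. Also $f\ge0$ on $\{d\le0\}$ and $f\ge1/M$ on $\{|d|\le r\}$.
* **(R3)** $|\nabla_\Sigma d|+r|\mathcal Gd|\le M$, and $|\varphi|+r|\nabla_\Sigma\varphi|+r^2|\mathcal G\varphi|\le M$ for $\varphi=r\kappa$ and $\varphi=\chi$. Also $\chi=1$ on $\{d\le r/4\}$ and $\chi=0$ on $\{d\ge r\}$.
* **(R4)** On $\{|d|\le r\}$, we have $|\nabla_\Sigma d|=1$ and $\kappa=\mathcal Gd+\nabla_\Sigma d\cdot\nabla_\Sigma f/f$.
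* **(R5)** On $\{0\le d\le r\}$, we have $v-g\ge d^2/M$ and $|v-g-f(d^2-\frac23\kappa d^3)|\le Md^4/r^2$.

Set $z=d/\sqrt h$, $\varepsilon=\kappa\sqrt h$ and $\psi=\ell(\varepsilon)\chi$. Define the approximate solution

$$\widetilde V=v+hf\big(\tfrac121_{z\le0}+\psi1_{z>0}+\Omega_\varepsilon(z)\big). \tag{A.5}$$

**Lemma A.1.** *Let $\mathcal T\varphi=g+|P\varphi-g|$. There are $\eta_0,C>0$, depending only on $M$ and $\rho$, with the following property. On an $(M,r)$-regular step with $\eta:=\sqrt h/r\le\eta_0$, we have at time $t$*

$$|\widetilde V-\mathcal T\widetilde V|\le Ch\mathcal R,\qquad \mathcal R:=\eta^2e^{-|z|/4}+\eta^3e^{-|d|/r}+h^2.$$

*Proof.* A subscript $s\in[0,1]$ means evaluation at $(t+hs,X_{t+hs})$. Unsubscripted quantities are evaluated at $(t,x)$. Write $\mathsf E_s[U]=\mathbb E[e^{-\rho hs}f_sU]$ and $\Delta=\sup_s|z_s-z|$. By (R3) and the standard martingale inequalities,

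$$\mathbb P(\Delta\ge a)\le Ce^{-a^2/C},\qquad |\varepsilon_s|\le M\eta,\qquad \|\varepsilon_s-\varepsilon\|_{L^4}\le C\eta^2. \tag{A.6}$$

**Step 1: comparison with Brownian motion.** Let $\varphi$ be a Borel function with $|\varphi(a)|\le e^{(|a-z|-|z|)/2}$ for all $a$. We claim that

$$\big|\mathsf E_s[\varphi(z_s)]-f\,\mathbb E\,\varphi(z+\varepsilon s+B_s)\big|\le C\eta^2e^{-|z|/4}. \tag{A.7}$$

Both terms on the left are $O(e^{-|z|/2})$. This proves the claim if $|d|>r/2$, since then $|z|>1/(2\eta)$.

Suppose $|d|\le r/2$, and rescale $W$ to the time variable $s$. Let $\zeta$ be the first time at which $|d_s|=r$. Set

$$\mathbf n_s=(\nabla_\Sigma d)_s,\qquad \xi_s=\sqrt h\,(\nabla_\Sigma f/f)_s,\qquad \xi'_s=\xi_s-(\varepsilon_s-\varepsilon)\mathbf n_s,$$

and freeze these processes at $\zeta$. Let $\mathcal E$ and $\mathcal E'$ be the stochastic exponentials of $\int\xi\cdot\mathrm dW$ and $\int\xi'\cdot\mathrm dW$. The integrands are bounded, so (A.6) gives $\|\mathcal E_s-\mathcal E'_s\|_{L^2}\le C\eta^2$.

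Under the measure with density $\mathcal E'_1$, the process $B=\int\mathbf n\cdot(\mathrm dW-\xi'\,\mathrm ds)$ is a Brownian motion. For $s\le\zeta$, Itô's formula and (R4) give

$$z_s=z+\varepsilon s+B_s,\qquad e^{-\rho hs}f_s=f\,\mathcal E_s\,(1+O(h)).$$

Moreover, $h\le\eta^2$ and $\mathbb P(\zeta\le1)\le Ce^{-1/(C\eta^2)}$. The Cauchy–Schwarz inequality now gives (A.7).

**Step 2: the increment of $\widetilde V$.** Let $\iota=1_{z\le0}$ and $\varphi_0(a)=1_{a\le0}-\iota$. Estimate (A.7) applies to $\varphi_0$ and to $\Omega_\varepsilon/C$. By (R1), $(\widetilde V-P\widetilde V)/h=I_1+I_2+I_3$, where

$$\begin{aligned}
I_1&=\iota\Big(\int_0^1\mathsf E_s[1]\,\mathrm ds+\tfrac12f-\tfrac12\mathsf E_1[1]\Big),\\
I_2&=(1-\iota)\big(f\psi-\mathsf E_1[\psi_1]\big),\\
I_3&=\int_0^1\mathsf E_s[\varphi_0(z_s)]\,\mathrm ds+f\Omega_\varepsilon(z)-\mathsf E_1\big[(\tfrac12-\psi_1)\varphi_0(z_1)+\Omega_{\varepsilon_1}(z_1)\big].
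\end{aligned}$$

The second derivative of $s\mapsto\mathsf E_s[1]$ is at most $Mh^2$ in modulus. The trapezoidal rule therefore gives $I_1=\iota f+O(h^2)$.

Since $\ell(0)=0$, conditions (R2) and (R3) give $|\mathcal A(f\psi)|\le C\eta r^{-2}1_{d\le r}$. Dynkin's formula and (A.6) then give $I_2=O(\eta^3e^{-|d|/r})$.

In $I_3$, we replace $\varepsilon_1$ by $\varepsilon$ and $\psi_1$ by $\ell(\varepsilon)$. By (A.6) and Lemma 4.1, this costs $O(\eta^2e^{-|z|/4})$. Here we use that $\varphi_0(z_1)\ne0$ and $\chi_1\ne1$ together force $\Delta\ge1/(4\eta)$. Now apply (A.7). With $\Phi=|y_\varepsilon|-u_\varepsilon$, the three terms add up to

$$f\Big(\int_0^1\mathbb P(z+\varepsilon s+B_s\le0)\,\mathrm ds+\Phi(z)-Q_\varepsilon\Phi(z)\Big)+O(\mathcal R).$$

Itô's formula and Lemma 4.1 give, respectively,

$$Q_\varepsilon u_\varepsilon-u_\varepsilon=\int_0^1\mathbb P(z+\varepsilon s+B_s>0)\,\mathrm ds,\qquad |y_\varepsilon|-Q_\varepsilon|y_\varepsilon|=2y_\varepsilon^--1.$$

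Therefore

$$\widetilde V-P\widetilde V=2hf\,y_\varepsilon(z)^-+O(h\mathcal R). \tag{A.8}$$

**Step 3: the residual.** Choose a constant $Z$ such that $y_\varepsilon>0$ on $[Z,\infty)$ and $|\widetilde V-v|\le hZ^2/M$ everywhere. Take $\eta_0\le\min(\varepsilon_0/M,1/(4Z))$.

If $z\le Z$, then $\chi=1$ and $f\ge0$. For $0\le z\le Z$ we have $u_\varepsilon(z)=z^2-\frac23\varepsilon z^3+O(\eta^2)$. Hence (R1), (R5) and (A.8) give

$$\widetilde V-g=hf|y_\varepsilon(z)|+O(h\mathcal R),\qquad P\widetilde V-g=hfy_\varepsilon(z)+O(h\mathcal R).$$

This proves the lemma for $z\le Z$.

If $z>Z$, then $\widetilde V-P\widetilde V=O(h\mathcal R)$ by (A.8). For $d\le r$, (R5) and the choice of $Z$ give $\widetilde V\ge g$. For $d>r$, we have $\widetilde V-g\ge-Che^{-z/2}\ge-Ch\mathcal R$. In both cases $(P\widetilde V-g)^-=O(h\mathcal R)$. Since $\mathcal T\widetilde V=P\widetilde V+2(P\widetilde V-g)^-$, the lemma follows. ∎

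### A.4 Proof of Theorem 4.2

Fix a smooth function $\chi_0$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. For a small fixed $r$, set $\chi=\chi_0(d/r)$. Extend $f$ from $\{d\le r\}$ by a smooth cutoff. Define $\kappa$ by (R4) and extend it in the same way.

Since $v$ is $C^1$ and piecewise smooth with $\mathcal Av=-f1_{d\le0}$, the Itô–Krylov formula gives (R1). The supermartingale property of the discounted value gives $f\ge0$ on $\{d\le0\}$. The rest of (R2)–(R4) follows directly from Assumption S.

To check (R5), let $\mathcal A_f\varphi=\mathcal A(f\varphi)/f$. For small $d>0$, smooth $\varphi$ and $k\ge2$,

$$\mathcal A_f\frac{v-g}f=1,\qquad \mathcal A_f(d^2)=1+2\kappa d+O(d^2),\qquad \mathcal A_f(\varphi d^k)=\binom k2\varphi d^{k-2}+O(d^{k-1}).$$

Thus $U=(v-g)/f-d^2+\frac23\kappa d^3$ satisfies $\mathcal A_fU=O(d^2)$. Smooth fit gives $U=\varphi d^2$ with $\varphi$ smooth. The last identity, with $k=2$ and then $k=3$, gives $U=O(d^3)$ and then $U=O(d^4)$. This proves (R5) for small $r$. All steps are therefore regular, with $M$ and $r$ independent of $h$.

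Put $\bar v=v+\frac12hf1_{d\le0}$. By (A.5),

$$|\widetilde V-\bar v|\le C\big(h^{3/2}+he^{-|z|/2}\big). \tag{A.9}$$

At time $T-h$, (R1) and (A.6) give $PH=v-hf1_{d\le0}+O(he^{-|z|/4}+h^2)$. The map $a\mapsto a+\frac32(a-g)^-$ is 1-Lipschitz and sends $v-hf1_{d\le0}$ to $\bar v$. Hence

$$|V-\bar v|\le C\big(h^2+he^{-|z|/4}\big)\quad\text{at time }T-h. \tag{A.10}$$

The transition density of $X$ over time $t\le T$ is at most $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$ (Friedman, 1964). Near $\{d=0\}$, the gradient of $d$ is bounded away from zero and its Hessian is bounded. So, for small $a$, the set $\{|d(t,\cdot)|\le a\}$ meets each ball of radius $\sqrt t$ in volume at most $Cat^{(n-1)/2}$. It follows that $\mathbb P(|d(t,X_t)|\le a)\le Ca/\sqrt t$ for all $a>0$. Therefore $P^ke^{-|z|/4}\le C/\sqrt{k+1}$.

Iterating (2.2), and using Lemma A.1, (A.9) and (A.10), we obtain

$$|V-\widetilde V|(0,x)\le C\Big(h^{3/2}+\frac h{\sqrt L}\Big)+C\sum_{k=0}^{L-2}\Big(\frac{h^2}{\sqrt{k+1}}+h^{5/2}\Big)\le Ch^{3/2}.$$

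The theorem now follows from (A.9). ∎

### A.5 Proof of Theorem 4.3

We index dates by $\tau=T-t$ and use the scale $r(\tau)$ of Appendix B. Take

$$d=x-x_*(\tau),\qquad f=\rho,\qquad \kappa=\theta+x_*'(\tau),\qquad \chi=\chi_0\big(d/r(\tau)\big).$$

For $\tau\ge2h$, the step from $\tau$ to $\tau-h$ is $(M,r(\tau))$-regular, with $M$ depending only on $\rho$ and $\sigma$. Indeed, (R1) is the early exercise premium formula, (R2) and (R4) are immediate, and (R3) and (R5) follow from (B.1) and Lemma B.1.

Let $\tau_0=h\lceil C_0\log(1/h)\rceil$, with $C_0$ a large constant. For small $h$ we then have $\tau_0\le T_0/2$, and $\sqrt h/r(\tau)\le\eta_0$ for all $\tau\ge\tau_0$.

**Step 1: the dates $\tau\le\tau_0$.** At these dates the boundary lies in $\mathcal J=[x_*(\tau_0),0]$, which has length $O(\sqrt h\,|\log h|)$. Put

$$\varpi(x)=\exp\Big(-\frac{\operatorname{dist}(x,\mathcal J)}{4\sqrt h}\Big),\qquad \bar v=v+\tfrac12\rho h1_{d\le0}.$$

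Then $\|\varpi\|_{L^1}\le C\sqrt h\,|\log h|$. A path from $x$ meets $\mathcal J$ within one step with probability at most $C\varpi(x)$. On every other path, $1_{d\le0}$ is constant during the step. The premium formula and the trapezoidal rule therefore give, for $2h\le\tau\le\tau_0$,

$$\bar v-P\bar v=\rho h1_{d\le0}+O(h\varpi+h^3).$$

Since $|v-g-\frac12\rho h1_{d\le0}|=\bar v-g$, it follows that $|\bar v-\mathcal T\bar v|\le C(h\varpi+h^3)$. The argument for (A.10) gives $|V-\bar v|\le C(h\varpi+h^2)$ at $\tau=h$. At $\tau=\tau_0$, (A.5) gives $\|\widetilde V-\bar v\|_{L^1}\le Ch^{3/2}$.

There are $O(|\log h|)$ such steps, and $P$ is a contraction on $L^1$. By (2.2),

$$|V-\widetilde V|\le e_0+Ch^2\ \text{ at }\tau_0,\qquad\text{with }\ \|e_0\|_{L^1}\le Ch^{3/2}\log^2h.$$

For $k\ge1$ we have

$$\|P^k\varphi\|_\infty\le e^{-\rho kh}(2\pi kh)^{-1/2}\|\varphi\|_{L^1}. \tag{A.11}$$

These dates therefore contribute at most $Ce^{-\rho T}h^{3/2}\log^2h$ to $|V-\widetilde V|$ at time 0.

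**Step 2: the remaining dates.** Apart from the term $h^3$, the bound $h\mathcal R$ in Lemma A.1 has supremum at most $Ch^2/r^2$ and $L^1$ norm at most $Ch^{5/2}/r^2$. By (2.2) and (A.11), the remaining dates contribute at most

$$C\sum_{k\ge0:\ T-kh>\tau_0}e^{-\rho kh}\Big(\frac{h^2}{r(T-kh)^2\sqrt{k+1}}+h^3\Big).$$

The terms $h^3$ sum to $O(h^2)$. Where $T-kh\ge T_0/2$, the scale $r$ is bounded below, and the other terms sum to $O(h^{3/2})$. Elsewhere $kh\ge T_0/2$ and $e^{-\rho kh}\le Ce^{-\rho T}$, so the sum is at most

$$Ce^{-\rho T}h^{5/2}\sum_{1\le j\le T_0/h}\frac{|\log h|}{jh}\le Ce^{-\rho T}h^{3/2}\log^2h.$$

Finally, (A.9) holds at $\tau=T$, uniformly in $T\ge T_0$. ∎

### A.6 Proof of Corollary 4.4

The value function is $v_\infty$, and Assumption S holds with $d=x-x_\infty$ and $f=\rho$. Let $V_\infty$ be the fixed point of (1.1). Letting $T\to\infty$ in Theorem 4.3 gives

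$$|V_\infty-\bar v|\le C\big(h^{3/2}+he^{-|z|/2}\big).$$

Combine this with (A.10), (2.2) and (A.11). For $T\ge1$ and small $h$, we get $|V(0,\cdot)-V_\infty|\le Ce^{-\rho T}h^{3/2}$, with $C$ independent of $T$. Theorem 3.1 with $K=2/h$ gives $\sup_{x\ge1}|V_\infty-v_\infty|\ge ch^{3/2}$. It suffices to choose $T$ with $Ce^{-\rho T}\le c/2$. ∎

## Appendix B. Estimates near the exercise boundary of the put

We use four known facts about the put of Section 2.2.

1. The boundary $x_*$ is decreasing, with $x_\infty<x_*<0$ on $(0,\infty)$. Smooth fit holds, and so does the premium formula (R1) with $f=\rho$ (Jacka, 1991).
2. The function $x_*$ is $C^\infty$ on $(0,\infty)$ (Chen and Chadam, 2007; Bayraktar and Xing, 2009).
3. The critical stock price $e^{\sigma x_*(\tau)}$ is convex in $\tau$ (Ekström, 2004; Chen et al., 2008).
4. $x_*(\tau)\sim-\sqrt{\tau\log(1/\tau)}$ as $\tau\downarrow0$ (Barles et al., 1995).

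For $0<\bar r\le\frac12$, define

$$r(\tau)=\bar r\Big(\frac\tau{(1+\tau)\log(e+1/\tau)}\Big)^{1/2}.$$

Direct calculation gives

$$r\le1,\qquad r^2\le\tau/4,\qquad 0\le r'\le r/\tau,\qquad r(\tau/2)\ge r(\tau)/2. \tag{B.1}$$

**Lemma B.1.** *Let $\bar r$ be small enough. There is $C$ such that, for all $\tau>0$ and with $r=r(\tau)$,*

$$|x_*'|\le C/r,\qquad |x_*''|\le C/r^3.$$

*Moreover, for $0\le d=x-x_*(\tau)\le r$,*

$$\big|v-g-\rho\big(d^2-\tfrac23(\theta+x_*')d^3\big)\big|\le Cd^4/r^2,\qquad v-g\ge\tfrac12\rho d^2.$$

*Proof.* Convexity gives $|(e^{\sigma x_*})'|\le(1-e^{\sigma x_*})/\tau$. Facts 1 and 4 then give $|x_*'|\le C|x_*|/\tau\le C/r$.

For small $\bar r$, we have $x_*(\tau/2)+4r(\tau)<0$ for all $\tau$. Fix $\tau$, and view $v$ as a function of the time to maturity. For $|s|\le2$ and $|\xi|\le4$, set

$$U(s,\xi)=r^{-2}(v-g)\big(\tau+r^2s,\ x_*(\tau+r^2s)+r\xi\big).$$

Then $U\ge0$, $U=0$ for $\xi\le0$, and

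$$U_s=\tfrac12U_{\xi\xi}+k(s)U_\xi-\rho r^2U-\rho1_{\xi>0},\qquad k(s)=r\big(\theta+x_*'(\tau+r^2s)\big).$$

The coefficient $k$ is bounded uniformly in $\tau$.

We apply the standard local parabolic estimates (Lieberman, 1996) on successively smaller cylinders that contain $\{0\}\times[0,1]$. The bootstrap follows Schaeffer (1976). Since $U(s,0)=0$, the Harnack inequality with bounded right side gives $U\le C$. The $W^{1,2}_p$ estimate then bounds $m=U_{\xi\xi}$ in $L^p$ for each finite $p$.

By fact 2, $U$ is smooth up to $\xi=0$ from the right, and $U=U_\xi=0$ there. Hence $m$ solves the homogeneous equation for $\xi>0$, and

$$m(s,0)=2\rho,\qquad m_\xi(s,0)=-4\rho\,k(s). \tag{B.2}$$

Use the first identity as a Dirichlet condition. For large $p$, the boundary $W^{1,2}_p$ estimate bounds $m_\xi$ in a parabolic Hölder space $C^\alpha$. The second identity then bounds $k$ in $C^{\alpha/2}$. The Schauder estimate now bounds $m$ in parabolic $C^{2+\alpha}$, and hence $k$ in $C^{(1+\alpha)/2}$. A second application bounds $m$ in $C^{3+\alpha}$ and $k$ in $C^{1+\alpha/2}$. All these bounds are uniform in $\tau$.

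Since $k'(0)=r^3x_*''(\tau)$, the bound on $x_*''$ follows. Taylor's formula, (B.2) and the bound on $m_{\xi\xi}$ give the expansion of $v-g$. The last inequality follows from this expansion after $\bar r$ is decreased once more. ∎
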